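\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\rm T}}
\newcommand{\Risk}{{\rm Risk}}
\newcommand{\mgf}{\hat{\beta}^{\rm mgf}}
\newcommand{\ridge}{\hat{\beta}^{\rm ridge}}
\newcommand{\ls}{\hat{\beta}^{\rm ls}}

\title{A Short Proof of the Risk Bound for Momentum Gradient Flow\\ with Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping makes momentum gradient flow (MGF) behave much like ridge regression. \citet{Wang2022} state that the risk of MGF at time $t$ is below $1.5376$ times the risk of ridge at $\lambda=2/t^2$, and that the ratio of the optimal Bayes risks is below $1.035$. Their proofs rest on numerical computation. We give a short proof by hand: overdamped MGF is an average of critically damped flows, so the first bound follows from one derivative and Jensen's inequality. The argument covers all the momentum parameters they allow, with an explicit constant that equals $81/e^4<1.484$ at critical damping. It also yields the bound $1.035$. Both original constants require damping close to critical, a condition missing from the original statements. We prove the bound $1.5376$ for exactly those parameters for which it is true.
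\end{abstract}

\section{Introduction}
An optimization method that is stopped early can act as if its objective contained a penalty. For least squares, this implicit regularization can be measured by comparing risks. \citet{Ali2019} showed that the risk of gradient flow at time $t$ is at most $1.69$ times that of ridge at $\lambda=1/t$, by comparing bias and variance in each eigendirection. \citet{Sheng2022} compared ridge with Nesterov's flow and with a heavy ball flow whose friction is a single scalar.

The closest work to ours is \citet{Wang2022}, who treat MGF, the continuous-time form of momentum gradient descent (MGD) \citep{Polyak1964}. They attach a momentum parameter $\mu_i>2\sqrt{s_i}$ to each eigenvalue $s_i$ of the sample covariance. Their main result, Theorem~1, bounds the risk of MGF relative to ridge by $1.5376=1.24^2$, and their Theorem~2 gives $1.035$ for optimally tuned Bayes risks. The difficulty lies in their Lemmas~6 and~7. These are inequalities for a function of $s_i$, $\mu_i$ and $t$ built from radicals and exponentials, and they are attributed to numerical computation in a supplement. We know of no analytic proof.\footnote{Our comments concern the arXiv text. We have not seen its supplement, or the full text of the later paper \citep{Wang2023}, whose abstract restates the constant $1.54$.}

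We avoid estimating that function directly. It is an average of rescaled copies of $(1+x)e^{-x}$, which is easy to compare with ridge, and convexity carries the comparison through the average. The averaging identity is a simple case of a known fact in probability: a sum of independent gamma variables is a scale mixture of gamma variables. \citet{Yu2009} uses this fact for stochastic comparisons. The passage from scalar inequalities to risks follows \citet{Ali2019} and \citet{Wang2022}. Writing $\nu=\max_i\mu_i/\sqrt{s_i}$, our contributions are these.
\begin{itemize}
\item For every $\nu\geq2$, we bound the relative risk by $9(\nu^2-1)^2/e^4$, for all five risks in the original theorem. This is below $1.5376$ when $\nu\leq2.01$. The whole proof consists of Lemmas~\ref{average}--\ref{critical} and Theorem~\ref{main}, and uses no numerical optimization.
\item The same average and two tangent lines give the bound $1.035$ when $\nu\leq2.01$ (Theorem~\ref{optima}).
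\item We show that both original statements fail if $\nu$ is unrestricted. The bound $1.5376$ holds if and only if $\nu\leq\nu^*$, for an absolute constant $\nu^*\in[2.035,2.04)$ (Theorem~\ref{range}).
\end{itemize}

\section{The Continuous-time Form of MGD and Ridge}

\subsection{Momentum Gradient Flow}
Fix $y\in\mathbb{R}^n$ and $X\in\mathbb{R}^{n\times p}$ of rank $p$. Write $X^\T X/n=VSV^\T$, where $S={\rm diag}(s_i)\succ0$ and $V$ is orthogonal with columns $v_i$. Given $D(\mu)={\rm diag}(\mu_i)$, the MGF estimator $\mgf(t)$ solves
\begin{equation}\label{flow}
\beta''+VD(\mu)V^\T\beta'+VSV^\T\beta=X^\T y/n,\qquad \beta(0)=\beta'(0)=0 .
\end{equation}
We assume throughout that $\mu_i\geq2\sqrt{s_i}$, equality being critical damping, and put
\[
\nu=\max_i\frac{\mu_i}{\sqrt{s_i}}\geq2,\qquad m=\frac{\nu^2-1}{3}\geq1 .
\]
Equation (\ref{flow}) decouples in the basis $v_i$. With $\ls=(X^\T X)^{-1}X^\T y$, it gives
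\begin{equation}\label{mgfform}
v_i^\T\mgf(t)=(1-H_i(t))\,v_i^\T\ls,
\end{equation}
where $H_i''+\mu_iH_i'+s_iH_i=0$, $H_i(0)=1$ and $H_i'(0)=0$.\footnote{This is the estimator of \citet[Lemma~1]{Wang2022}, who write $H(s_i,t)$ for $H_i(t)$. Their solution lets $D(\mu)$ act in the eigenbasis, as (\ref{flow}) makes explicit. The second term of their formula for $H$ needs a minus sign to meet the initial conditions.} Let
\[
h(x)=(1+x)e^{-x},\qquad x\geq0 .
\]

\begin{lemma}\label{average}
Let $0<a\leq b$ be the roots of $s_iw^2-\mu_iw+1$, and let $W_i$ be uniform on $[a,b]$. Then $H_i(t)=E\,h(t/W_i)$. In particular, $0\leq H_i\leq1$.
\end{lemma}
\begin{proof}
The characteristic roots of the equation for $H_i$ are $-1/a$ and $-1/b$. If $a=b$, its solution is $h(t/a)$. Otherwise, since $\frac{d}{dw}(we^{-t/w})=h(t/w)$,
\[
H_i(t)=\frac{be^{-t/b}-ae^{-t/a}}{b-a}=\frac{1}{b-a}\int_a^b h(t/w)\,dw .\qedhere
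\]
\end{proof}

\subsection{A Basic Comparison with Ridge}
The ridge estimator is $\ridge(\lambda)=(X^\T X+n\lambda I)^{-1}X^\T y$, with $\ridge(\infty)=0$. Let $q(x)=1/(1+x^2/2)$. At $\lambda=2/t^2$,
\begin{equation}\label{ridgeform}
v_i^\T\ridge(2/t^2)=(1-\rho_i)\,v_i^\T\ls,\qquad \rho_i=q(\sqrt{s_i}\,t).
\end{equation}
We now apply to $q$ the average that turns $h$ into $H_i$.

\begin{lemma}\label{jensen}
For $t\geq0$, we have $\displaystyle\rho_i\leq E\,q(t/W_i)\leq\frac{m}{m+s_it^2/2}\leq m\rho_i$.
\end{lemma}
\begin{proof}
Since $ab=1/s_i$ and $a+b=\mu_i/s_i$,
\[
E\,W_i^{-2}=\frac1{ab}=s_i,\qquad E\,W_i^2=\frac{(a+b)^2-ab}{3}\leq\frac{m}{s_i}.
\]
The quantity $q(t/w)=w^2/(w^2+t^2/2)$ is convex in $w^{-2}$, and it is concave and increasing in $w^2$. Jensen's inequality gives the first two bounds, and $m\geq1$ gives the third.
\end{proof}

\section{Measures of Risk}
Assume that, given $\beta_0$, the response $y$ has mean $X\beta_0$ and covariance $\sigma^2I$, with $\sigma^2>0$. The estimation risk and the in-sample prediction risk of $\hat\beta$ are
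\[
E\big[\|\hat\beta-\beta_0\|_2^2\mid\beta_0\big]\qquad\text{and}\qquad
\tfrac1nE\big[\|X\hat\beta-X\beta_0\|_2^2\mid\beta_0\big].
\]
Their Bayes versions average over a prior on $\beta_0$ with mean $0$ and covariance $(r^2/p)I$, where $r^2>0$. Under the same prior, the Bayes out-of-sample prediction risk is $E(x_0^\T\hat\beta-x_0^\T\beta_0)^2$, where $x_0$ is independent of $(\beta_0,y)$ with mean $0$ and covariance $\Sigma\neq0$. We write $\Risk$ for any one of these five quantities.

\begin{lemma}\label{risk}
Suppose that $v_i^\T\hat\beta=(1-d_i)v_i^\T\ls$ for constants $d_1,\dots,d_p$. Then
\begin{equation}\label{riskform}
\Risk(\hat\beta)=\sum_{i=1}^pc_i\Big[\theta_id_i^2+\frac{\sigma^2}{ns_i}(1-d_i)^2\Big].
\end{equation}
Here $c_i=1$, $s_i$ or $v_i^\T\Sigma v_i$ for estimation, in-sample or out-of-sample risk, respectively. Also, $\theta_i=r^2/p$ for the Bayes risks and $\theta_i=(v_i^\T\beta_0)^2$ for the other two.
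\end{lemma}
\begin{proof}
Given $\beta_0$, the vector $V^\T\ls$ has mean $V^\T\beta_0$ and covariance $\sigma^2S^{-1}/n$. So the bracket is the second moment of $z_i$, where $z=V^\T(\hat\beta-\beta_0)$. The three losses are $z^\T z$, $z^\T Sz$ and, after averaging over $x_0$, $z^\T V^\T\Sigma Vz$. Under the prior $E\,zz^\T$ is diagonal, so only the diagonal of $V^\T\Sigma V$ contributes.
\end{proof}

In strict inequalities between risks we exclude the case $t=0$, $\beta_0=0$, where both sides vanish.

\section{Relative Risk Bounds}

\subsection{Relative Estimation and Prediction Risks}
It remains to compare $h$ with $q$. Their ratio has a derivative that factors:
\begin{equation}\label{derivative}
g(x)=\frac{h(x)}{q(x)}=(1+x)\Big(1+\frac{x^2}{2}\Big)e^{-x},\qquad g'(x)=\frac{x^2(2-x)}{2}\,e^{-x}.
\end{equation}

\begin{lemma}\label{critical}
On $[0,\infty)$, we have \emph{(i)} $h\leq9e^{-2}q$ and \emph{(ii)} $1-h\leq1.1\,(1-q)$.
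\end{lemma}
\begin{proof}
By (\ref{derivative}), $g\leq g(2)=9e^{-2}$, which is (i). For $x\geq2$, the inequality $z\leq e^{z-1}$ at $z=(x-1)/2$ and $e^3>20$ give
\[
x(x-2)\leq(x-1)^2\leq4e^{x-3}\leq e^x/5 .
\]
Hence $g'(x)\geq-x/10$ for all $x\geq0$, and so $g(x)\geq1-x^2/20$. Multiplying by $q$ gives $h\geq q-(1-q)/10$, which is (ii).
\end{proof}

\begin{theorem}\label{main}
For each of the five risks, all $\beta_0\in\mathbb{R}^p$ and all $t\geq0$,
\begin{equation}\label{general}
\Risk(\mgf(t))\leq(9e^{-2}m)^2\cdot\Risk(\ridge(2/t^2)).
\end{equation}
In particular, if $\nu\leq2.01$, then
\begin{equation}\label{bound}
\Risk(\mgf(t))<1.5376\cdot\Risk(\ridge(2/t^2)).
\end{equation}
\end{theorem}
\begin{proof}
Put $x=t/W_i$ in Lemma~\ref{critical} and take expectations. By Lemmas~\ref{average} and~\ref{jensen},
\begin{equation}\label{two}
0\leq H_i\leq9e^{-2}m\,\rho_i,\qquad 0\leq1-H_i\leq1.1\,(1-\rho_i).
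\end{equation}
Since $1.1<9e^{-2}m$, squaring and substituting in (\ref{riskform}) gives (\ref{general}). If $\nu\leq2.01$, then $9e^{-2}m<1.22\cdot1.0134<1.24$.
\end{proof}

\begin{remark}\label{sharp}
Take $\beta_0=Mv_i$ and let $M\to\infty$. By (\ref{riskform}), the ratio of the estimation risks tends to $(H_i/\rho_i)^2$. At critical damping and $t=2/\sqrt{s_i}$ this limit is $81/e^4$, so (\ref{general}) is sharp for $\nu=2$. In general, the formula in Lemma~\ref{average} gives $H_i(t)\geq e^{-t/b}\geq e^{-2s_it/\mu_i}$. For an index attaining $\nu$ and $t=\nu/\sqrt{s_i}$, we get $H_i/\rho_i\geq(1+\nu^2/2)e^{-2}$. Thus the order $\nu^4$ in (\ref{general}) is correct, and no absolute constant works under the sole assumption $D(\mu)\succ2S^{1/2}$.
\end{remark}

\begin{remark}
The experiments of \citet{Wang2022} use $\mu_i=2\sqrt{s_i}+10^{-3}$. This gives $\nu\leq2.01$ whenever $\min_is_i\geq0.01$.
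\end{remark}

\subsection{Relative Risks at the Optima}
For optimally tuned Bayes risks we need a two-sided comparison of $h$ and $q$.

\begin{lemma}\label{tangent}
On $[0,\infty)$, we have $|h-q|\leq0.179\sqrt{q(1-q)}$.
\end{lemma}
\begin{proof}
Since $\sqrt{q(1-q)}=xq/\sqrt2$ and $0.126\sqrt2<0.179$, it suffices to show that
\[
1-x/8\leq g(x)\leq1+0.126\,x .
\]
As $g''(x)=x(x-1)(x-4)e^{-x}/2$, the function $g$ is concave on $[1,4]$ and convex on $[0,1]$ and on $[4,\infty)$.

On $[1,4]$, the tangent at $3/2$ and $e^3>20>(143/32)^2$ give
\[
g(x)\leq\frac{143+18x}{32\,e^{3/2}}\leq1+\frac{18x}{143}\leq1+0.126\,x .
\]
This bound extends to $[0,1]$ by convexity, as $g(0)=1$, and to $[4,\infty)$ because $g$ decreases there.

On $[4,8]$, the tangent at $7$ and $e^7<1100$ give
\[
g(x)\geq\frac{2123-245x}{2e^7}\geq\frac{2123-245x}{2200}\geq1-\frac x8 .
\]
This bound also holds on $[0,2]$, where $g\geq1$, and on $[8,\infty)$, where $g>0$. Concavity extends it to $[2,4]$.
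\end{proof}

\begin{theorem}\label{optima}
For each of the three Bayes risks,
\[
1\leq\frac{\inf_{t>0}\Risk(\mgf(t))}{\inf_{\lambda>0}\Risk(\ridge(\lambda))}\leq1+\Big(0.179\sqrt m+\frac{m-1}{2}\Big)^2 .
\]
The right side is less than $1.035$ if $\nu\leq2.01$.
\end{theorem}
\begin{proof}
Let $\alpha=r^2n/(\sigma^2p)$ and $t=\sqrt{2\alpha}$, so that $\rho_i=1/(1+\alpha s_i)$. We complete the square in (\ref{riskform}), as \citet{Ali2019} do for ridge following \citet{Dicker2016}:
\begin{equation}\label{square}
\Risk(\hat\beta)=\frac{r^2}{p}\sum_{i=1}^pc_i\rho_i\Big[1+\frac{(d_i-\rho_i)^2}{\rho_i(1-\rho_i)}\Big].
\end{equation}
Thus $\ridge(1/\alpha)$, for which $d_i=\rho_i$, is optimal among all the estimators of Lemma~\ref{risk}. This proves the lower bound.

For the upper bound, let $Q=E\,q(t/W_i)$. Lemma~\ref{jensen} gives $Q(1-Q)\leq m\rho_i(1-\rho_i)$ and
\[
0\leq Q-\rho_i\leq\frac{(m-1)\alpha s_i}{(m+\alpha s_i)(1+\alpha s_i)}\leq(m-1)\rho_i(1-\rho_i)\leq\frac{m-1}{2}\sqrt{\rho_i(1-\rho_i)} .
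\]
Averaging Lemma~\ref{tangent} and using the concavity of $\sqrt{z(1-z)}$, we obtain
\[
|H_i-\rho_i|\leq0.179\sqrt{Q(1-Q)}+Q-\rho_i\leq\Big(0.179\sqrt m+\frac{m-1}{2}\Big)\sqrt{\rho_i(1-\rho_i)} .
\]
Now take $d_i=H_i$ in (\ref{square}). If $\nu\leq2.01$, the factor in parentheses is less than $0.179\cdot1.0067+0.0067<0.187$, and $0.187^2<0.035$.
\end{proof}

\begin{remark}
A restriction on $\nu$ is needed here too. If $p=2$ and $s_1=s_2=1/\alpha$, then by (\ref{square}) the Bayes estimation risk of MGF is $1+2\sum_i(H_i(t)-1/2)^2$ times the optimum. Fix $\mu_1$ and take $\mu_2$ large. At every $t$, either $H_1(t)$ is near $0$ or $H_2(t)$ is near $1$. So the ratio in Theorem~\ref{optima} is at least $3/2-o(1)$ as $\mu_2\to\infty$.
\end{remark}

\section{The Range of the Momentum Parameters}
The preceding proofs do not depend on this section. Here we establish (\ref{bound}) for all remaining parameters for which it is true.

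\begin{theorem}\label{range}
There is an absolute constant $\nu^*\in[2.035,2.04)$ with the following property. For any $X$ of rank $p$ and any $D(\mu)\succeq2S^{1/2}$, inequality (\ref{bound}) holds for all five risks, all $\beta_0$ and all $t$ if and only if $\nu\leq\nu^*$.
\end{theorem}
\begin{proof}
For $k\geq2$ put $\omega=\sqrt{k^2/4-1}$ and
\[
h_k(x)=e^{-kx/2}\Big(\cosh\omega x+\frac{k}{2\omega}\sinh\omega x\Big),\qquad
L_k(x)=-\frac{h_k(x)}{h_k'(x)}=\frac k2+\omega\coth\omega x,
\]
with the limits $h_2=h$ and $L_2=1+1/x$. Then $H_i(t)=h_k(\sqrt{s_i}\,t)$ for $k=\mu_i/\sqrt{s_i}$. Since $L_k$ increases with $k$, so does $h_k(x)=\exp(-\int_0^x1/L_k)$. The set of $k$ with $h_k\leq1.24\,q$ on $[0,\infty)$ is therefore a closed interval $[2,\nu^*]$; it is nonempty by Lemma~\ref{critical} and bounded by Remark~\ref{sharp}.

If $\nu\leq\nu^*$, then $H_i\leq1.24\rho_i$ for every $i$. With the second bound in (\ref{two}), this gives (\ref{bound}). The inequality is strict because the ridge variance is positive for $t>0$ and the two risks agree at $t=0$. If $\nu>\nu^*$, then $H_i>1.24\rho_i$ for some $i$ and $t$, and (\ref{bound}) fails by Remark~\ref{sharp}.

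To locate $\nu^*$, first let $k=2.035$, so that $\omega^2<0.0354$. From $k/2\leq1+\omega^2/2$ and $z\coth z\leq1+z^2/3$,
\[
0\leq L_k-L_2\leq\omega^2(1/2+x/3).
\]
For $x\geq2.1$ this gives $L_k\leq1/x+x/2=-q/q'$, so $h_k/q$ decreases there. It also gives
\[
\Big(\log\frac{h_k}{h}\Big)'\leq\frac{L_k-L_2}{L_2^2}\leq\frac{\omega^2}{6}\Big(\frac{x^3}{1+x}\Big)'.
\]
As $x^3/(1+x)\leq3$ on $[0,2.1]$, we obtain $\sup h_k/q\leq9e^{-2}e^{0.0177}<1.24$. Hence $\nu^*\geq2.035$.

Next let $k=2.04$ and $x=2.1$. Keeping three terms of the series of each of $\cosh$ and $\sinh$ gives $h_k/q>3.205\cdot e^{-2.142}\cdot3.2965$. This exceeds $1.24$ because $e^{-2.142}>0.1174$. Hence $\nu^*<2.04$.
\end{proof}

\section{Conclusion}
The comparison of MGF with ridge along the whole path comes down to the derivative (\ref{derivative}) and two moments of a uniform variable. This replaces the numerical step of the original proof and shows how the constant depends on the momentum parameters. For the constant $1.5376$ our range of parameters is exact. For the constant $1.035$ we have proved that $\nu\leq2.01$ suffices and that some restriction is necessary, but we have not determined the largest range.

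\end{document}
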